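\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corol}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\tl}{\tilde\ell}

\title{A Phase Transition at Hit Ratio One Half\\
for Two Large FIFO Caches of Nearly Equal Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under independent requests, a First-In-First-Out (FIFO) cache and a Random cache have the same miss probability, and the two policies are often treated as interchangeable in networks. This paper studies two FIFO caches in tandem, with sizes $C$ and $C+d$ and in-path caching, without assuming that the misses of the first cache are independent. Started empty, the second cache never hits if $d\le0$. We ask what a few extra slots are worth.

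We let $C\to\infty$ with $1\le d=o(C)$, for i.i.d.\ requests whose rescaled popularity distribution converges, together with its mean. If the limiting hit ratio of the first cache is below $1/2$, the steady-state hit ratio of the second is asymptotic to an explicit constant times $d/C$. At $1/2$ it still vanishes. Above $1/2$ it is at least an explicit positive constant, even for $d=1$, and the hits then persist for an exponentially long time after the extra slot is removed.

The last case includes every Zipf distribution with exponent $\alpha>1$. There, enlarging the first cache from $C-1$ to $C$ slots, in front of a second cache of size $C$, increases the server load by a factor bounded away from one. For $N$ equally popular objects and $\lim C/N\in(1/2,4/7]$, we determine the size of the jump exactly.
\end{abstract}

\noindent\textbf{Keywords:} Networks of Caches, Cache Replacement Policies, Belady's Anomaly, Asymptotic Analysis

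\section{Introduction}

Caches that operate at line rate favor replacement policies which do no work on a hit. The two standard examples are Random (RND) and First-In-First-Out (FIFO). Under the Independent Reference Model (IRM), they have the same miss probability $M(C)$ for every cache size $C$ \cite{Gelenbe}. Gallo, Kauffmann, Muscariello, Simonian and Tanguy \cite{Gallo} derived its asymptotics for Zipf popularity with exponent $\alpha>1$. They extended the analysis to lines and trees by assuming that the miss stream of each cache is again IRM. Under that assumption their formulas apply to FIFO as well, and predict that a second cache of the same size multiplies the server load by $2^{1/\alpha-1}$.

For FIFO this prediction cannot be literally true. Two equal FIFO caches in tandem, started empty, insert and evict the same objects at the same instants, so the second never hits. This could be an accident of exactly equal sizes, which raises the question addressed here: \emph{what is one extra slot in the second cache worth?} It might add a hit ratio of order $1/C$, or it might suffice to pull the two caches apart.

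We show that both happen. Consider sizes $C$ and $C+d$ with $1\le d=o(C)$, under a scaling assumption \textbf{(S)} on the popularities that covers the usual Zipf regimes, and let
\[
R=\lim_{C\to\infty}\frac{1-M(C)}{M(C)} .
\]
Theorem~\ref{MAIN} states that the steady-state hit ratio of the second cache is asymptotic to $\frac{R}{1-R}\frac dC$ if $R<1$, tends to zero if $R=1$, and is bounded below by an explicit positive constant if $R>1$. The threshold is thus a first-level hit ratio of one half, whatever the shape of the popularity distribution.

The value $1/2$ has a simple heuristic explanation. A hit at the second cache causes an eviction in the first cache only. During the next $C$ misses of the first cache, the second therefore holds one more object that the first lacks. Such an object has just left the first cache, so its popularity is about $(1-M(C))/C$, and $C$ misses take about $C/M(C)$ requests. Each hit thus generates about $R$ further hits. This branching picture is valid only while hits are rare. The proof must also exclude a self-sustained regime with many hits when $R\le1$, and a sudden collapse of the hits when $R>1$.

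For Zipf popularity with $\alpha>1$ we have $R=\infty$. Corollary~\ref{ZIPF} deduces a steady-state form of Belady's anomaly under IRM: one more slot in the first cache can raise the server load by a constant factor. Proposition~\ref{HYST} shows that, when $R>1$, the hits survive the removal of the extra slot for a time exponential in $C$. For $N$ equally popular objects, Proposition~\ref{UNIF} gives the exact jump when $\lim C/N\in(1/2,4/7]$, and Proposition~\ref{UNB} shows that the anomaly is unbounded when the caches can hold almost all objects.

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:model} states the model and the main theorem. Section~\ref{sec:tools} collects estimates on the miss sequence. Sections~\ref{sec:above} and~\ref{sec:below} treat the two sides of the threshold, Section~\ref{sec:uniform} treats uniform popularity, and Section~\ref{sec:conclusion} concludes. Three technical proofs are deferred to the Appendix.

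\section{Related Work}\label{sec:related}

The product form for a single FIFO cache under IRM is due to King \cite{King}, and its identity with that of RND to Gelenbe \cite{Gelenbe}. Large cache asymptotics are given in \cite{Gallo,Tsukada}. We use the saddle point and the exponential tilting of \cite{Gallo}, whose statements we cite with their arXiv numbering.

Duplication is well known to make a second-level cache inefficient \cite{Wong}. Correlations in miss streams are usually handled by the characteristic time approximation \cite{Che,Fricker,Garetto}, which replaces each cache by a timer. Timer caches with renewal input, and lines of them, are solved exactly in \cite{Jung,Fofack,Berger}. This is the closest work to ours. In the notation of Sections~\ref{sec:model} and~\ref{sec:tools}, it models our tandem by two deterministic timers whose ratio $1+\ell$ solves
\begin{equation}\label{timer}
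\int\frac{1+\ell}{1+U_\lambda(\ell)}\,\nu(\mathrm{d}\lambda)=\frac{C+d}{C}.
\end{equation}
The left-hand side has slope $1-R$ at $\ell=0$, which hints at the threshold. We have not seen this observed, and we know of no theorem justifying \eqref{timer} for a FIFO tandem. Our proofs do not use it.

Belady, Nelson and Shedler \cite{Belady} found request sequences on which a larger FIFO cache misses more often, and Fornai and Iv\'anyi \cite{Fornai} showed that the ratio is unbounded. Anomalies in hierarchies of Least-Recently-Used caches appear in \cite{Lam}. All of these use specially constructed sequences. Under IRM a single FIFO cache has no anomaly in steady state, by formula \eqref{single} below and Newton's inequalities. Finally, the steady state of a cache network may depend on its initial state \cite{Rosensweig}, so we prove our main theorem for every stationary regime.

\section{Tandem cache model}\label{sec:model}

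\subsection{Basic results}

Requests are i.i.d.\ over $N\le\infty$ objects, with probabilities $q_1\ge q_2\ge\dots>0$. A request goes to cache $\sharp1$, of size $C$. On a miss it goes to cache $\sharp2$, of size $C+d$, and on a second miss to the server. The object is then copied into each cache that missed it; this is the in-path caching scheme of \cite{Gallo}. An insertion into a full cache removes its oldest copy, and a hit leaves a cache unchanged.

Let $M(C,C+d)$ be the expected long-run fraction of requests that reach the server, starting from empty caches. The miss probability of cache $\sharp1$ is (\cite{Gelenbe}; \cite[Lemma 3.1]{Gallo})
\begin{equation}\label{single}
M(C)=(C+1)\frac{G(C+1)}{G(C)},\qquad G(C)=\sum_{r_1<\dots<r_C}q_{r_1}\cdots q_{r_C}.
\end{equation}
If $d\le0$, induction on the requests shows that cache $\sharp2$ always consists of the most recent copies in cache $\sharp1$. Hence
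\[
M(C,C+d)=M(C)\qquad\text{for }d\le0 .
\]

From now on $d\ge1$ and $N>C+d$. We call a miss at cache $\sharp1$ a \emph{step}, and write $X_n$ for the object requested at step $n$. The step is a \emph{hit}, written $\xi_n=1$, if cache $\sharp2$ serves it. Otherwise it is a \emph{fetch}, and $\xi_n=0$. The ordered contents of both caches after each step form a Markov chain. A \emph{stationary regime} is a sequence $(X_n,\xi_n)_{n\in\mathbb Z}$ obtained from an invariant law of this chain, and
\[
h=\Pb(\xi_0=1)
\]
is the corresponding hit ratio of cache $\sharp2$.

\begin{lemma}\label{STAT}
There is a stationary regime for which $M(C,C+d)=M(C)(1-h)$. In every stationary regime, the sequence $X$ is ergodic and $(X_0,\dots,X_C)$ has law proportional to $q_{x_0}\cdots q_{x_C}$ on tuples of distinct objects. In particular, $(X_{-n})$ has the same law as $(X_n)$.
\end{lemma}

\begin{proof}
Given the past, $X_n$ is drawn outside $\{X_{n-C},\dots,X_{n-1}\}$ with probability proportional to $q$. The stated law is symmetric and has this conditional distribution for its last coordinate, so it is invariant and reversible. The chain of $(C+1)$-tuples is irreducible: we may rotate the tuple or exchange its oldest entry for an outside object, and $N\ge C+2$.

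For finite $N$, take the Ces\`aro limit of the joint chain started empty. For $N=\infty$, put $K=2C+d$. From any state, request $K$ distinct uncached objects among $K+1,\dots,3K$, and then $1,\dots,K$. This leads to a fixed state with probability at least $q_{3K}^{2K}$, so the chain converges to a unique invariant law.
\end{proof}

\subsection{Large cache regime}

We let $C\to\infty$, allowing $N$, $q$ and $d$ to depend on $C$. Let $\theta_C$ be the saddle point of \cite[Theorem 3.6]{Gallo}, defined by
\[
\sum_r\frac{\lambda_r}{1+\lambda_r}=C,\qquad\lambda_r=q_r\theta_C .
\]
Then $\nu_C=\frac1C\sum_r\frac{\lambda_r}{1+\lambda_r}\delta_{\lambda_r}$ is a probability measure. It describes the rescaled popularity of a typical cached object. We assume that
\begin{itemize}
\item[\textbf{(S)}] $\nu_C$ converges weakly to a probability measure $\nu$ on $(0,\infty)$, and its mean converges to $R=\int\lambda\dd\nu\in(0,\infty]$.
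\end{itemize}
Since $N/C=\int(1+1/\lambda)\dd\nu_C$, this implies $\liminf N/C>1$. Let $\mathcal S$ be the random set that contains each object $r$ independently with probability $\lambda_r/(1+\lambda_r)$.

\begin{lemma}\label{LLT}
Under \textbf{(S)}, $\Pb(|\mathcal S|=C+1)$ is of order $C^{-1/2}$, and $M(C)\to1/(1+R)$.
\end{lemma}

\begin{proof}
The variable $|\mathcal S|$ has mean $C$ and variance $C\int(1+\lambda)^{-1}\dd\nu_C$, which is of order $C$. For sums of independent Bernoulli variables, the point probabilities differ from the Gaussian density by at most an absolute constant divided by the variance (see \cite{Pitman}). This gives the first claim, and by \eqref{single}
\[
M(C)=\frac{C+1}{\theta_C}\,\frac{\Pb(|\mathcal S|=C+1)}{\Pb(|\mathcal S|=C)}\sim\frac C{\theta_C}.
\]
It remains to note that $\nu_C$ has mean $\theta_C/C-1$.
\end{proof}

Thus $R>1$ exactly when the limiting hit ratio of cache $\sharp1$ exceeds $1/2$. Our main result is the following.

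\begin{theorem}\label{MAIN}
Assume \textbf{(S)} and $1\le d=o(C)$, and choose any stationary regime for each $C$.
\begin{itemize}
\item[(i)] If $R<1$, then $\displaystyle h\sim\frac R{1-R}\cdot\frac dC$.
\item[(ii)] If $R=1$, then $h\to0$.
\item[(iii)] If $R>1$, then $\gamma=\liminf h/(1-h)$ is positive, and satisfies
\begin{equation}\label{jump}
\int\lambda e^{-2\gamma\lambda}\,\nu(\mathrm{d}\lambda)\le1 .
\end{equation}
\end{itemize}
\end{theorem}

For the regime of Lemma~\ref{STAT}, we have $1+\gamma=\liminf M(C,C)/M(C,C+d)$.

\subsection{First applications}

\begin{corol}\label{ZIPF}
For the Zipf distribution $q_r\propto r^{-\alpha}$, $r\ge1$, with $\alpha>1$, both ratios
\[
\frac{M(C,C)}{M(C,C+1)}\qquad\text{and}\qquad\frac{M(C,C)}{M(C-1,C)}
\]
have lower limit at least $1+\frac12\big(2\Gamma(1/\alpha)\big)^{-\alpha/(\alpha-1)}$.
\end{corol}

\begin{proof}
By \cite[Lemma 3.8]{Gallo}, $\lambda_r\sim(C/r)^\alpha/\rho_\alpha$ uniformly in $r$, where $\rho_\alpha^{1/\alpha}=(\pi/\alpha)/\sin(\pi/\alpha)$. Convergence of Riemann sums gives \textbf{(S)} with
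\[
\nu(\mathrm{d}\lambda)=\frac{\sin(\pi/\alpha)}{\pi}\,\frac{\lambda^{-1/\alpha}}{1+\lambda}\dd\lambda,\qquad R=\infty .
\]
By \eqref{jump}, $2\ge\int(1+\lambda)e^{-2\gamma\lambda}\dd\nu=(2\gamma)^{1/\alpha-1}/\Gamma(1/\alpha)$, which bounds the first ratio. For the second, use also $M(C-1)\sim M(C)$ \cite[Proposition 3.9]{Gallo}.
\end{proof}

Assumption \textbf{(S)} also holds for a Zipf distribution on $N$ objects with any exponent $\alpha\ge0$, when $C/N\to\delta\in(0,1)$. Indeed, $\lambda_r=\tau_C(r/N)^{-\alpha}$, where $\tau_C$ tends to the root of $\int_0^1\tau(\tau+x^\alpha)^{-1}\dd x=\delta$, and Riemann sums apply again. For uniform popularity, $\nu$ is the point mass at $R=\delta/(1-\delta)$. The threshold is then $\delta=1/2$, and below it $h\sim d/(N-2C)$.

\section{The miss sequence}\label{sec:tools}

In Sections~\ref{sec:tools} to~\ref{sec:below} we work under the hypotheses of Theorem~\ref{MAIN}. An event holds \emph{with overwhelming probability} (w.o.p.) if its probability is at least $1-e^{-cC}$ for some $c>0$ and all large $C$. Such bounds may depend on fixed parameters such as $\eps$, but will be uniform in time indices and weights. We may therefore intersect polynomially many of these events.

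\subsection{The first cache}

Let $\F_n$ be the history up to step $n$, and write $\lambda(n)=\lambda_{X_n}$. Let $\Lambda_n$ be the sum of $\lambda_r$ over the objects absent from cache $\sharp1$ just before step $n$. Given $\F_{n-1}$, such an object $r$ equals $X_n$ with probability $\lambda_r/\Lambda_n$.

Object $X_i$ leaves cache $\sharp1$ at step $i+C$. Let $i+C+g_i$ be the next step that requests it, so that $g_i\ge1$. Let $O_{i,j}$ be the indicator that $X_i$ is out of cache $\sharp1$ just before step $i+C+j$.

We compare the object with an alternating process which starts out of the cache at time $0$, stays out for an exponential time of rate $\lambda$, stays in for time $1$, and so on independently. Let $v_\lambda(y)$ be the probability that this process is out at time $y$, and let $U_\lambda(y)=\lambda\int_0^yv_\lambda$ be its mean number of entries up to time $y$. Then
\begin{equation}\label{v}
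v_\lambda(y)=e^{-\lambda y}\quad(y\le1),\qquad v_\lambda'(y)=\lambda\big(v_\lambda(y-1)-v_\lambda(y)\big)\quad(y>1).
\end{equation}
Moreover $U_\lambda(y)\le\lambda y$ and $U_\lambda(y+1)\le U_\lambda(y)+1$.

\begin{lemma}[proved in Appendix~\ref{app:LLN}]\label{LLN}
Fix $u,\eps>0$, and let $I$ be an interval of at most $uC$ steps. Each of the following holds w.o.p.
\begin{itemize}
\item[(i)] For a fixed bounded continuous $f$, $\big|\sum_{i\in I}f(\lambda(i))-|I|\int f\dd\nu\big|\le\eps C$.
\item[(ii)] $\Lambda_n\ge(1-\eps)C$ for all $n\in I$, and $\Lambda_n\le(1+\eps)C$ for all but $\eps C$ of them.
\item[(iii)] For given $\F_i$-measurable weights $a_i\in[0,1]$ and non-random integers $1\le j_i\le uC$,
\[
\Big|\sum_{i\in I}a_i\big(\one\{g_i\ge j_i\}-e^{-\lambda(i)j_i/C}\big)\Big|\le\eps C,\qquad
\Big|\sum_{i\in I}a_i\big(O_{i,j_i}-v_{\lambda(i)}(j_i/C)\big)\Big|\le\eps C .
\]
\end{itemize}
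\end{lemma}

\subsection{The second cache}

Put $p_n=\Pb(\xi_n=1\mid\F_{n-1})$. For $I$ as above, Azuma's inequality gives
\begin{equation}\label{azuma}
\Big|\sum_{n\in I}(\xi_n-p_n)\Big|\le\eps C\quad\text{w.o.p.}
\end{equation}
Define the \emph{overhang} $L_i$ of step $i$ by letting $i+C+L_i$ be the $(C+d)$-th fetch after step $i$. It is finite because every object recurs and $N>C+d$. If $i$ is a fetch, its copy is in cache $\sharp2$ just before step $i+C+j$ exactly when $j\le L_i$. The event $\{L_i\ge j\}$ belongs to $\F_{i+C+j-1}$, the map $i\mapsto i+L_i$ is nondecreasing, and
\begin{equation}\label{L}
L_i=d+\#\{\text{hits in }(i,\,i+C+L_i]\}.
\end{equation}

\begin{lemma}\label{FRESH}
There are an integer $A$ and a constant $\sigma\in(0,1)$ such that $L_i\le AC$ w.o.p.\ and, for every $\eps>0$ and every interval $I$ of at most $C$ steps,
\[
\sum_{n\in I}(1-\xi_n)(\lambda(n)\wedge1)\ge\sigma|I|-\eps C\quad\text{w.o.p.}
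\]
\end{lemma}

\begin{proof}
The objects $X_1,\dots,X_C$, together with the $X_i$ for which $-C<i\le0$ and $g_i>C$, are all distinct. By Lemma~\ref{LLN}, they number w.o.p.\ at least $(1+2c)C$, where $c=\frac13\int e^{-\lambda}\dd\nu$. At most $C+d$ of them were in cache $\sharp2$ after step $-C$. Hence $2C$ consecutive steps contain w.o.p.\ at least $cC$ fetches, and we may take $A=2\lceil2/c\rceil$.

For the second claim, shift time so that $I$ starts at $(A+1)C+1$. Suppose that $-C<i\le0$ and $n=i+C+g_i\in I$. Any copy of $X_i$ written before step $n$ was written by step $i$, so it has left cache $\sharp2$ by step $i+C+L_i$. W.o.p.\ this is earlier than $n$, and $n$ is a fetch. Now apply Lemma~\ref{LLN}(iii) with weights $\lambda(i)\wedge1$ at the two ends of $I$, and then Lemma~\ref{LLN}(i). This gives the claim with $\sigma=\int(\lambda\wedge1)\lambda e^{-(A+2)\lambda}\dd\nu$.
\end{proof}

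\section{Above the threshold}\label{sec:above}

\subsection{A branching inequality}

Fix an integer $m\ge2$. Let $b=\lfloor C/m\rfloor$ and $I_k=((k-1)b,kb]$, and put
\[
H_k=\sum_{n\in I_k}\xi_n,\qquad P_k=\sum_{n\in I_k}p_n,\qquad D_k=d+H_{k-m+2}+\dots+H_k .
\]
Let $J_k=I_{k+1}-C$ be the set of steps whose objects leave cache $\sharp1$ during $I_{k+1}$. For $i\in J_k$, the interval $(i,i+C]$ contains $I_{k-m+2},\dots,I_k$. By \eqref{L},
\begin{equation}\label{LD}
L_i\ge D_k\qquad(i\in J_k).
\end{equation}
The next lemma holds for every value of $R$.

\begin{lemma}\label{BRANCH}
Let $0<\rho<R/m$. There are $\kappa,c>0$ such that, for large $C$, all $t>0$ and all $\F_{kb}$-measurable $W\in[0,1]$,
\begin{equation}\label{laplace}
\E\big[We^{-tH_{k+1}}\big]\le\E\Big[W\exp\big(-(1-e^{-t})\,\rho\,(D_k\wedge\kappa C)\big)\Big]+e^{-cC}.
\end{equation}
\end{lemma}

\begin{proof}
Given $\F_{kb}$, the variable $\exp(-tH_{k+1}+(1-e^{-t})P_{k+1})$ has mean at most $1$. It therefore suffices to prove that
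\begin{equation}\label{comp}
P_{k+1}\ge\rho\,(D_k\wedge\kappa C)\quad\text{w.o.p.}
\end{equation}
Choose $B\ge1$ such that $R_B=\int(\lambda\wedge B)\dd\nu>m\rho$, and $\zeta>0$ such that $3\zeta<\min(R_B/m-\rho,\ \sigma/m)$. Then choose $\eps>0$ such that $B(\eps'+\eps)\le\zeta$, where $\eps'=\int(1-e^{-\eps\lambda})\dd\nu+4\eps$. Put
\[
\Sigma_k=\frac1C\sum_{i\in J_k}(1-\xi_i)(\lambda(i)\wedge B),\qquad y=D_k\wedge\lceil\eps C\rceil .
\]
All estimates below hold w.o.p.

Consider the pairs $(i,j)$ with $i\in J_k$ and $1\le j\le y$. Discard a pair if $g_i\le\lceil\eps C\rceil$, if $i+C+j\notin I_{k+1}$, or if $\Lambda_{i+C+j}>(1+\eps)C$. A given value of $i$, or of $i+j$, occurs in at most $y$ pairs. By Lemma~\ref{LLN}, at most $\eps'Cy$ pairs are thus discarded. For a remaining pair with $\xi_i=0$, \eqref{LD} shows that $X_i$ is in cache $\sharp2$ and not in cache $\sharp1$ just before step $i+C+j$. It contributes at least $\lambda(i)/((1+\eps)C)$ to $p_{i+C+j}$. The objects $X_i$, $i\in J_k$, are distinct and $\Sigma_k\le B$, so
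\begin{equation}\label{PSigma}
P_{k+1}\ge y\,\frac{\Sigma_k-B\eps'}{1+\eps}\ge y\,(\Sigma_k-\zeta).
\end{equation}

We first deduce that hits cannot die out suddenly. Lemma~\ref{FRESH} gives $\Sigma_l\ge2\zeta$, hence $P_{l+1}\ge\zeta(H_l\wedge\eps C)$, for $k-m\le l\le k$. Put $\eta=(\zeta/2)^m\eps$. By \eqref{azuma}, $H_{l+1}\ge P_{l+1}-\eta C$. So for $0\le j<m$, the bound $H_l\ge(\zeta/2)^j\eps C$ implies $H_{l+1}\ge(\zeta/2)^{j+1}\eps C$.

If $H_{k-m}$ or $H_{k-m+1}$ is at least $\eps C$, it follows that $H_k\ge\eta C$ and $P_{k+1}\ge\zeta\eta C$. Otherwise $J_k\subset I_{k-m}\cup I_{k-m+1}$ contains at most $2\eps C$ hits. Lemma~\ref{LLN}(i) then gives $\Sigma_k\ge R_B/m-\zeta-2B\eps\ge\rho+\zeta$, and \eqref{PSigma} gives $P_{k+1}\ge\rho y$. In both cases \eqref{comp} holds with $\kappa=\min(\eps,\zeta\eta/\rho)$.
\end{proof}

\subsection{Persistence of hits}

\begin{prop}\label{HYST}
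Assume \textbf{(S)} with $R>1$, and $1\le d=o(C)$. There is $c_0>0$ with the following properties.
\begin{itemize}
\item[(i)] In a stationary regime, a given interval of $C$ steps contains w.o.p.\ at least $c_0C$ hits.
\item[(ii)] Run a stationary regime with $d=1$ up to step $0$. Then delete the oldest copy in cache $\sharp2$, and continue with two caches of size $C$. W.o.p., every interval of $C$ steps within $(0,e^{c_0C}]$ contains at least $c_0C$ hits.
\end{itemize}
\end{prop}

\begin{proof}
Choose $m$ and $\rho<R/m$ with $(m-1)\rho>1$, and then $t>0$ with $\rho(1-e^{-(m-1)t})\ge t$. Let
\[
V_k=\sum_{j=0}^{m-2}(m-1-j)H_{k-j}.
\]
Then $V_{k+1}=(V_k-D_k+d)+(m-1)H_{k+1}$, and the first term is nonnegative. Apply \eqref{laplace} with $(m-1)t$ in place of $t$ and $W=e^{-t(V_k-D_k+d)}$. Separating the cases $D_k\le\kappa C$ and $D_k>\kappa C$, we obtain
\begin{equation}\label{rec}
\E e^{-tV_{k+1}}\le e^{-td}\,\E e^{-tV_k}+e^{-t\kappa C}+e^{-cC}.
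\end{equation}
In a stationary regime the two expectations are equal. Since $d\ge1$, they are $O(e^{-c'C})$ for some $c'>0$. By Markov's inequality, $V_k\ge c'C/(2t)$ w.o.p. As $V_k$ is at most $m-1$ times the number of hits in $m-1$ consecutive blocks, (i) follows.

For (ii), let $i+C+L_i$ be the last step before which a copy written at step $i$ would still be present. The sequence $X$ is unchanged, $i+L_i$ is still nondecreasing, and cache $\sharp2$ always holds $C$ or $C+1$ objects. Hence \eqref{LD} holds with $d=0$. The proofs of Lemmas~\ref{FRESH} and~\ref{BRANCH} use these facts but not the stationarity of $\xi$. They therefore give \eqref{rec} with $d=0$, uniformly in $k$. Starting from the bound on $\E e^{-tV_0}$, we get $\E e^{-tV_k}=O((k+1)e^{-c'C})$, after reducing $c'$ if necessary. Every interval of $C$ steps contains $m-1$ consecutive blocks, so Markov's inequality and a union bound over $k\le e^{c'C/8}$ prove (ii).
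\end{proof}

When $N=\infty$, the hits in (ii) do stop eventually: at some time $C$ fetches occur in a row, and the two caches coincide from then on.

\subsection{Proof of Theorem~\ref{MAIN}(iii)}

Pass to a subsequence along which $h/(1-h)\to\gamma$. By Lemma~\ref{FRESH}, $\liminf(1-h)\ge\sigma$. Hence $\gamma<\infty$, and events that hold w.o.p.\ also do so under $\Pb^0=\Pb(\,\cdot\mid\xi_0=0)$. Number the fetches $\dots<n_{-1}<n_0=0<n_1<\cdots$, and put
\[
C'=C+d,\qquad x_k=(n_k-n_{k-C'}-C)/C .
\]
Under $\Pb^0$ the sequence $(x_k)$ is stationary, and Kac's formula gives $\E^0x_0=\frac{C'}{C(1-h)}-1\to\gamma$. Note that $Cx_k$ is the overhang of step $n_{k-C'}$. By Lemma~\ref{FRESH}, \eqref{L} and Proposition~\ref{HYST}(i), w.o.p.\ $n_{-3C'}\ge-4(A+1)C$ and $c_0\le x_k\le A$ for $-2C'\le k\le0$.

Fix $B$ and let $\varphi(x)=\int(\lambda\wedge B)e^{-\lambda x}\dd\nu$. Take integers $w'<w<n$ in $[-4(A+1)C,0]$, spaced at least $C$ apart. Let $T$ be the sum of $\lambda(i)\wedge B$ over those $i\in(w,n-C]$ which are the only occurrence of $X_i$ in $(w',n]$. Apply Lemma~\ref{LLN}(iii) to the next occurrence of $X_i$. Apply it again, for the reversed sequence, to the previous occurrence, and finally apply Lemma~\ref{LLN}(i). W.o.p., simultaneously for all such triples,
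\[
\Big|T-(n-C-w)\,\varphi\Big(\frac{n-w'-2C}{C}\Big)\Big|\le\eps C .
\]
Now take $(w',w,n)=(n_{k-2C'},n_{k-C'},n_k)$ with $-C'\le k<0$. All copies written up to step $w'$ have left cache $\sharp2$ by step $w$, so each $i$ counted in $T$ is a fetch. After step $n$, object $X_i$ is still in cache $\sharp2$ and is out of cache $\sharp1$. Therefore
\[
\Lambda_{n_k+1}\,p_{n_k+1}\ge T\ge C\big(x_k\,\varphi(x_k+x_{k-C'})-\eps\big).
\]
On the other hand, $Cx_0$ is at least the number of hits in $(n_{-C'},0]$. We apply \eqref{azuma} and Lemma~\ref{LLN}(ii), noting that the terms $x_k\varphi(x_k+x_{k-C'})$ are bounded above and away from zero. For every $\eps>0$ we obtain, w.o.p.,
\[
x_0\ge\frac{1-\eps}{C'}\sum_{k=-C'}^{-1}x_k\,\varphi(x_k+x_{k-C'}).
\]
Replace each $x_k$ by its projection $y_k$ on $[c_0,A]$. Take logarithms, use their concavity, and take expectations. The terms $\E^0\log y_k$ cancel by stationarity, leaving
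\[
\limsup\ \E^0\log\varphi(y_0+y_{-C'})\le0 .
\]
The function $\log\varphi$ is convex and decreasing, and $\E^0y_0\le\gamma+o(1)$. Jensen's inequality gives $\varphi(2\gamma)\le1$. Letting $B\to\infty$ proves \eqref{jump}, which forces $\gamma>0$ since $R>1$.\qed

\section{At and below the threshold}\label{sec:below}

In this section $R\le1$. We put
\[
s=h+d/C,\qquad\ell_i=L_i/C,
\]
and estimate all errors relative to $s$. Since $s\ge1/C$, exponentially small terms are $o(s)$.

\subsection{Averaging over the overhang}

Cache $\sharp2$ always holds $C+d$ copies, so Little's law gives $\E[(1-\xi_0)(C+L_0)]=C+d$. Equivalently,
\begin{equation}\label{little}
\E[(1-\xi_0)\ell_0]=s .
\end{equation}
For every integer $J\ge0$, the definition of $L_0$ gives
\begin{equation}\label{LJ}
L_0\wedge J\le d+\#\{\text{hits in }(0,C+J]\}.
\end{equation}
Also $d+\#\{\text{hits in }(0,C]\}\le L_0\wedge2C$. Hence, for fixed $u$,
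\begin{equation}\label{size}
\E[\ell_0\wedge u]=O(s),\qquad s\le\E[\ell_0\wedge2].
\end{equation}
Finally, $L_1\ge L_0-\xi_1$, and $L_1$ has the same law as $L_0$. Therefore
\begin{equation}\label{slow}
\E|L_1-L_0|=\sum_{j\ge1}\E\big|\one\{L_1\ge j\}-\one\{L_0\ge j\}\big|=2\,\E(L_0-L_1)^+\le2h .
\end{equation}
The overhang thus varies slowly, and the next lemma decouples it from quantities that average out quickly.

\begin{lemma}\label{AVG}
Let $w_{i,j}\in[0,1]$ and $Z_{i,j}$ be jointly stationary in $i$, where $j$ takes $O(C)$ values and $Z$ is uniformly bounded. Suppose that
\[
\sum_j\E w_{0,j}=O(Cs),\qquad\sum_j\E|w_{1,j}-w_{0,j}|=O(s).
\]
Suppose also that, for all $\delta,\eps\in(0,1)$, we have $|\sum_{0<i\le\delta C}Z_{i,j}|\le\eps C$ w.o.p., uniformly in $j$. Then $\frac1C\sum_j\E[w_{0,j}Z_{0,j}]=o(s)$.
\end{lemma}

\begin{proof}
By stationarity we may average $w_{i,j}Z_{i,j}$ over $0<i\le\delta C$. Replacing $w_{i,j}$ by $w_{0,j}$ changes the expression by $O(\delta s)$. What remains is $O(\eps s/\delta)+o(s)$. Let $\eps\to0$ and then $\delta\to0$.
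\end{proof}

By \eqref{size} and \eqref{slow}, the weights $w_{i,j}=\one\{L_i\ge j\}$, $1\le j\le uC$, satisfy these hypotheses. We call them the \emph{standard weights}. Let $K_i(u)$ be the number of $j$ such that $1\le j\le L_i\wedge uC$ and $X_{i+C+j}=X_i$.

\begin{lemma}[proved in Appendix~\ref{app:KEY}]\label{KEY}
Fix $u>0$.
\begin{itemize}
\item[(i)] If the $a_i\ge0$ are uniformly bounded, $\F_i$-measurable and jointly stationary with $(X,\xi)$, then
\[
\E[a_0K_0(u)]=\E[a_0U_{\lambda(0)}(\ell_0\wedge u)]+o(s).
\]
\item[(ii)] If $f$ is continuous with $f(\lambda)/(1+\lambda)$ bounded, and $\phi$ is Lipschitz on $[0,u]$ with $\phi(0)=0$, then
\[
\E[f(\lambda(0))\phi(\ell_0\wedge u)]=\int f\dd\nu\cdot\E\phi(\ell_0\wedge u)+o(s).
\]
\end{itemize}
\end{lemma}

\subsection{A balance inequality}

Write $\tl=\ell\wedge\frac13$ and $\psi(\ell)=\tl-\frac32\tl^2$. The function $\psi$ is nondecreasing, and $\psi(\ell)\ge\tl/2$.

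\begin{lemma}[proved in Appendix~\ref{app:ELEM}]\label{ELEM}
For $\lambda\ge1$ and $\ell\ge0$, we have $U_\lambda(\ell)-\ell\le(\lambda-1)\psi(\ell)$.
\end{lemma}

The following inequality does not assume that hits are rare. It is what excludes a self-sustained regime.

\begin{prop}\label{BAL}
Assume \textbf{(S)} with $R\le1$, and let $\chi=\frac32\int((1-\lambda)^+)^2\dd\nu$. Then
\[
\frac dC\ge(1-R)\,\E\psi(\ell_0)+\chi\,\E\tl_0^2-o(s).
\]
\end{prop}

\begin{proof}
Put $\bar\ell_0=\ell_0\wedge A$. Assign each hit to the fetch which wrote the copy that serves it. If step $0$ hits a copy written before step $-(A+1)C$, then $L_{-(A+1)C}>AC$, which has exponentially small probability. For bounded $f\ge0$, stationarity and Lemma~\ref{KEY}(i) thus give
\begin{align}
\E[\xi_0f(\lambda(0))]&=\E[(1-\xi_0)f(\lambda(0))K_0(A)]+o(s)\nonumber\\
&=\E[(1-\xi_0)f(\lambda(0))U_{\lambda(0)}(\bar\ell_0)]+o(s).\label{transport}
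\end{align}
Take $f=1$ and subtract from \eqref{little}:
\begin{equation}\label{balance}
\frac dC\ge\E\Big[(1-\xi_0)\big(\bar\ell_0-U_{\lambda(0)}(\bar\ell_0)\big)\Big]-o(s).
\end{equation}
We split the expectation according to the popularity of $X_0$.

\emph{Objects with $\lambda>1$.} By Lemmas~\ref{ELEM} and~\ref{KEY}(ii), their contribution is at least
\begin{equation}\label{hot}
-\int(\lambda-1)^+\dd\nu\cdot\E\psi(\ell_0)-o(s).
\end{equation}

\emph{Objects with $\lambda\le1$.} Fix $B$, let $f(\lambda)=B\wedge(1/\lambda-1)^+$, and write $f_i=f(\lambda(i))$. Since $U_\lambda(\ell)\le\lambda\ell$, we have $\ell-U_\lambda(\ell)\ge f(\lambda)U_\lambda(\ell)$ for $\lambda\le1$. By \eqref{transport}, these objects contribute at least $\E[\xi_0f_0]-o(s)$. We now bound this from below.

Call step $i$ \emph{short} if $g_i\le L_i\wedge(C/3)$, that is, if $K_i(1/3)=1$. In that case at least one of the steps $i$ and $i+C+g_i$ is a hit. Let $a_n$ be the indicator that $n=i+C+g_i$ for some short $i$; it is $\F_n$-measurable. The pairs $\{i,i+C+g_i\}$ with $i$ short and $a_i=0$ are disjoint. Hence $\E[\xi_0f_0]\ge\E[(1-a_0)f_0K_0(1/3)]$. Lemma~\ref{KEY} and the bounds $x-x^2/2\le1-e^{-x}\le x$ give
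\begin{equation}\label{pairs}
\E[\xi_0f_0]\ge\int\lambda f\dd\nu\cdot\E\tl_0-\frac12\int\lambda^2f\dd\nu\cdot\E\tl_0^2-\E[a_0\lambda(0)f_0\tl_0]-o(s).
\end{equation}

In the last expectation we may replace $a_0\lambda(0)f_0$ by its conditional mean given $\F_{-1}$, at a cost $o(s)$. This is Lemma~\ref{AVG} with the standard weights, its hypothesis on $Z$ being Azuma's inequality. (Rounding $C/3$ costs $O(s/C)$.) The conditional mean is bounded, and is at most
\[
\frac1{\Lambda_0}\sum_{1\le j\le C/3}\one\{L_{-C-j}\ge j\}\,\lambda(-C-j)^2f_{-C-j}.
\]
By Lemma~\ref{LLN}(ii) and stationarity,
\begin{align*}
\E[a_0\lambda(0)f_0\tl_0]&\le\frac1C\sum_{j\le C/3}\E\big[\one\{L_0\ge j\}\,\tl_{C+j}\,\lambda(0)^2f_0\big]+o(s)\\
&=\int\lambda^2f\dd\nu\cdot\frac1C\sum_{j\le C/3}\E\big[\one\{L_0\ge j\}\,\tl_{C+j}\big]+o(s).
\end{align*}
The second line uses Lemma~\ref{LLN}(i) and Lemma~\ref{AVG} with $w_{i,j}=\one\{L_i\ge j\}\tl_{i+C+j}$; these weights are admissible by \eqref{size} and \eqref{slow}. Now $\tl_{C+j}$ has the law of $\tl_0$, which is a nondecreasing function of $L_0$. By the rearrangement inequality,
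\[
\frac1C\sum_{j\le C/3}\E\big[\one\{L_0\ge j\}\tl_{C+j}\big]\le\frac1C\sum_{j\le C/3}\E\big[\one\{L_0\ge j\}\tl_0\big]\le\E\tl_0^2 .
\]
Insert this in \eqref{pairs} and let $B\to\infty$, so that $\lambda f(\lambda)\uparrow(1-\lambda)^+$. Since $\E\tl_0=O(s)$, the objects with $\lambda\le1$ contribute at least
\[
\int(1-\lambda)^+\Big(\E\tl_0-\frac32\lambda\,\E\tl_0^2\Big)\dd\nu-o(s)
=\int(1-\lambda)^+\dd\nu\cdot\E\psi(\ell_0)+\chi\,\E\tl_0^2-o(s).
\]
Adding \eqref{hot} completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{MAIN}(i) and (ii)}

By \eqref{size}, $s\le6\,\E\tl_0\le12\,\E\psi(\ell_0)$.

\emph{Case $R=1$.} If $\chi>0$, Proposition~\ref{BAL} gives $\E\tl_0^2\to0$, so $s\to0$. If $\chi=0$, then $\nu$ is the point mass at $1$, and \eqref{balance} gives $\E[(1-\xi_0)(\bar\ell_0-U_1(\bar\ell_0))]\to0$. The function $\ell-U_1(\ell)$ is positive and nondecreasing for $\ell>0$. Hence $(1-\xi_0)\bar\ell_0\to0$ in probability, and $h\to0$ by \eqref{transport}.

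\emph{Case $R<1$.} Proposition~\ref{BAL} first gives $s=O(d/C)$, and then
\begin{equation}\label{up}
\limsup\frac Cd\,\E\psi(\ell_0)\le\frac1{1-R}.
\end{equation}
For a matching lower bound, fix $m$ and $\rho<R/m$. The variables $H_k/d$ have bounded means. Any subsequence therefore has a further one along which they converge jointly in law. The limits $\hat H$ of $H_1/d$ and $\hat D$ of $D_0/d$ have finite means, and $\E\hat D=1+(m-1)\E\hat H$. Apply \eqref{laplace} with $W=1$ and $t=\tau/d$, where $0<\tau<1$. Since $1-e^{-t}\ge t(1-\tau)$ and $C/d\to\infty$,
\[
\E\big[1-e^{-\tau\hat H}\big]\ge\E\big[1-e^{-\tau(1-\tau)\rho\hat D}\big].
\]
Dividing by $\tau$ and letting $\tau\to0$ gives $\E\hat H\ge\rho\,\E\hat D$, so $\E\hat D\ge1/(1-(m-1)\rho)$. Here $(m-1)\rho$ can be arbitrarily close to $R$. By Fatou's lemma, \eqref{LD} and $\E D_0\le Cs$, we obtain for every $\eta>0$
\begin{equation}\label{low}
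\liminf\frac Cd\,\E[\ell_0\wedge\eta]\ge\frac1{1-R},\qquad\liminf\frac Cd\,s\ge\frac1{1-R}.
\end{equation}
For $0<2\eta'<\eta<1/3$ we have
\[
\psi(\ell)\ge(1-2\eta')(\ell\wedge\eta')+\big(\psi(\eta)-\psi(\eta/2)\big)\one\{\ell>\eta\}.
\]
Comparing \eqref{up} with \eqref{low} and letting $\eta'\to0$ shows that $\Pb(\ell_0>\eta)=o(d/C)$. By \eqref{size},
\[
s\le\frac{\E\psi(\ell_0)}{1-2\eta}+2\,\Pb(\ell_0>\eta).
\]
Letting $\eta\to0$, we conclude that $Cs/d\to1/(1-R)$. Since $h=s-d/C$, (i) follows.\qed

\section{Uniform popularity}\label{sec:uniform}

\subsection{Exact size of the jump}

\begin{prop}\label{UNIF}
Let the $N$ objects be equally popular, with $C/N\to\delta\in(1/2,4/7]$ and $1\le d=o(C)$. Put $\lambda=\delta/(1-\delta)$, and let $\ell^*$ be the positive root of $\ell=1-e^{-\lambda\ell}$. Then $h\to\ell^*/(1+\ell^*)$ in every stationary regime, so that
\[
\frac{M(C,C)}{M(C,C+d)}\longrightarrow1+\ell^* .
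\]
\end{prop}

For $\delta=4/7$ we have $\ell^*\approx0.454$: a single slot removes about $31\%$ of the server load.

\begin{proof}
Let $a_-$ be the supremum of the numbers $a$ such that $p_0\ge a$ w.o.p., and $a_+$ the infimum of those such that $p_0\le a$ w.o.p. Then $0\le a_-\le a_+\le1$. Put $\beta_-=\max(1-a_+,\sigma)$ and $\beta_+=1-a_-$. Below, estimates hold w.o.p.\ for every $\eps>0$. By \eqref{azuma} and Lemma~\ref{FRESH}, an interval $I$ of at most $AC$ steps contains between $\beta_-|I|-\eps C$ and $\beta_+|I|+\eps C$ fetches. In particular $\beta_+\ge\beta_->0$.

Just before step $0$, consider the copies in cache $\sharp2$ written before step $-C$. They come from the latest fetches before that step, say $-C-j_1>\dots>-C-j_\Delta$, where $\Delta=d+\#\{\text{hits in }[-C,-1]\}$ and $j_\Delta\le AC$. By the above and Proposition~\ref{HYST}(i),
\[
\max(a_-,c_0)-\eps\le\frac\Delta C\le a_++\eps,\qquad\frac k{\beta_+}-\eps C\le j_k\le\frac k{\beta_-}+\eps C .
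\]
Here $\Lambda_0=C$. Apply Lemma~\ref{LLN}(iii), with weights $1-\xi_i$, to every interval $[-C-j,-C-1]$ with $j\le AC$. This gives
\begin{equation}\label{p0}
\Big|p_0-\frac1C\sum_{k\le\Delta}\lambda v_\lambda(j_k/C)\Big|\le\eps .
\end{equation}

Since $v_\lambda(y)\ge e^{-\lambda y}$, we deduce that $a_-\ge\beta_-\big(1-e^{-\lambda\max(a_-,c_0)/\beta_-}\big)$. Hence $x=a_-/\beta_-$ is positive and satisfies $x\ge1-e^{-\lambda x}$. It follows that
\begin{equation}\label{aminus}
a_-\ge(1-a_+)\ell^* .
\end{equation}

For the upper bound, put $\mu=\lambda e^{-\lambda\ell^*}<1$. By \eqref{v}, for $1\le y\le2$,
\[
v_\lambda(y)=e^{-\lambda(y-1)}\big(e^{-\lambda}+\lambda(y-1)\big)\le\exp(e^{-\lambda}-1),
\]
and the delay equation in \eqref{v} propagates this bound to all $y\ge1$. With $z=\lambda\ell^*$ we have $\lambda=z/(1-e^{-z})\ge1+z/2$. Since $\lambda\le4/3$, this gives $z\le2(\lambda-1)\le1-e^{-\lambda}$. Therefore $\lambda v_\lambda(y)\le\max(\lambda e^{-\lambda y},\mu)$ for all $y\ge0$.

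Let $\bar U(x)$ be the integral of this nonincreasing bound over $[0,x]$. By \eqref{p0}, $a_+\le\beta_+\bar U(a_+/\beta_+)$. For $x>\ell^*$ we have $\bar U(x)=\ell^*+\mu(x-\ell^*)<x$. Hence
\begin{equation}\label{aplus}
a_+\le(1-a_-)\ell^* .
\end{equation}
Subtracting \eqref{aminus} from \eqref{aplus} gives $(a_+-a_-)(1-\ell^*)\le0$. Thus $a_-=a_+=\ell^*/(1+\ell^*)$, and $h=\E p_0$ converges to this value.
\end{proof}

\subsection{An unbounded anomaly}

The last example lies outside assumption \textbf{(S)}. Like the deterministic construction of \cite{Fornai}, it uses the sizes $N-2$ and $N-1$, and the fact that a FIFO cache lacking one object loads the objects in a fixed cyclic order.

\begin{prop}\label{UNB}
For $N$ equally popular objects, $M(N-1,N-1)=1/N$, whereas $M(N-2,N-1)\le(16+o(1))/N^2$ as $N\to\infty$.
\end{prop}

\begin{proof}
The first value is $M(N-1)$. For the second, once cache $\sharp2$ is full, the fetches follow a fixed cyclic order of the $N$ objects. Let $n=\lfloor N^2/8\rfloor$. A window of $n$ steps with at least $N$ fetches contains a rotation of that order as a subsequence. The stationary law of $X$ is invariant under relabeling of the objects. So for any given cyclic order, this event has probability at most
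\[
N\binom nN\frac1{N!}\le N\Big(\frac{e^2n}{N^2}\Big)^N\le N(e^2/8)^N .
\]
Apply the ergodic theorem to each of the finitely many cyclic orders. The long-run fraction of steps that are fetches is at most $N/n+N(e^2/8)^N=(8+o(1))/N$. Multiplying by $M(N-2)=2/N$ gives the result.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have studied two large FIFO caches of nearly equal size in tandem, under independent requests and the scaling assumption \textbf{(S)}. In steady state from an empty start, the second cache serves a non-vanishing share of its requests exactly when it is strictly larger than the first and the first has limiting hit ratio above one half. In that range, no formula that is continuous in the ratio of the two sizes can describe the server load. A designer should avoid equal sizes there, and removing a slot from the first cache is enough to do so. Simulations of equal sizes also need care, since their outcome can depend on the initial state for an exponentially long time.

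We have determined the size of the jump only for uniform popularity with $\lim C/N\le4/7$. For Zipf popularity we have only the lower bound of Corollary~\ref{ZIPF}, which we do not expect to be sharp. It remains open whether the limit is always given by a positive root of \eqref{timer}, and which root is selected if there are several. The rate at which $h$ vanishes for $R=1$, and the behavior of longer lines, are also open.

\begin{thebibliography}{99}\small

\bibitem{Belady} L.~A. Belady, R.~A. Nelson, and G.~S. Shedler. An anomaly in space-time characteristics of certain programs running in a paging machine. \emph{Commun. ACM}, 12:349--353, 1969.

\bibitem{Berger} D.~S. Berger, P.~Gland, S.~Singla, and F.~Ciucu. Exact analysis of TTL cache networks. \emph{Perform. Eval.}, 79:2--23, 2014.

\bibitem{Che} H.~Che, Y.~Tung, and Z.~Wang. Hierarchical Web caching systems: modeling, design and experimental results. \emph{IEEE J. Sel. Areas Commun.}, 20(7), 2002.

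\bibitem{Fofack} N.~Choungmo Fofack, P.~Nain, G.~Neglia, and D.~Towsley. Analysis of TTL-based cache networks. In \emph{Proc. Valuetools}, 2012.

\bibitem{Fornai} P.~Fornai and A.~Iv\'anyi. FIFO anomaly is unbounded. arXiv:1003.1336, 2010.

\bibitem{Fricker} C.~Fricker, P.~Robert, and J.~Roberts. A versatile and accurate approximation for LRU cache performance. arXiv:1202.3974, 2012.

\bibitem{Gallo} M.~Gallo, B.~Kauffmann, L.~Muscariello, A.~Simonian, and C.~Tanguy. Performance evaluation of the random replacement policy for networks of caches. arXiv:1202.4880, 2012. Journal version: \emph{Perform. Eval.}, 72, 2014.

\bibitem{Garetto} M.~Garetto, E.~Leonardi, and V.~Martina. A unified approach to the performance analysis of caching systems. \emph{ACM Trans. Model. Perform. Eval. Comput. Syst.}, 1(3), 2016.

\bibitem{Gelenbe} E.~Gelenbe. A unified approach to the evaluation of a class of replacement algorithms. \emph{IEEE Trans. Comput.}, C-22(6):611--618, 1973.

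\bibitem{Jung} J.~Jung, A.~W. Berger, and H.~Balakrishnan. Modeling TTL-based Internet caches. In \emph{Proc. IEEE INFOCOM}, 2003.

\bibitem{King} W.~F. King. Analysis of demand paging algorithms. In \emph{Proc. IFIP Congress}, 1971.

\bibitem{Lam} C.-Y. Lam and S.~E. Madnick. Properties of storage hierarchy systems with multiple page sizes and redundant data. \emph{ACM Trans. Database Syst.}, 4(3), 1979.

\bibitem{Pitman} J.~Pitman. Probabilistic bounds on the coefficients of polynomials with only real zeros. \emph{J. Combin. Theory Ser. A}, 77:279--303, 1997.

\bibitem{Rosensweig} E.~J. Rosensweig, D.~S. Menasch\'e, and J.~Kurose. On the steady-state of cache networks. In \emph{Proc. IEEE INFOCOM}, 2013.

\bibitem{Tsukada} N.~Tsukada, R.~Hirade, and N.~Miyoshi. Fluid limit analysis of FIFO and RR caching for independent reference models. \emph{Perform. Eval.}, 69(9), 2012.

\bibitem{Wong} T.~M. Wong and J.~Wilkes. My cache or yours? Making storage more exclusive. In \emph{Proc. USENIX Annual Technical Conference}, 2002.

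\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{LLN}}\label{app:LLN}

Cutting $I$ into pieces, we may assume that $|I|\le C$, and also that $\eps<1$. For $B\ge1$, call an object \emph{hot} if $\lambda_r>B$. There are at most $2C\nu_C((B,\infty))$ hot objects. By tightness, this is an arbitrarily small fraction of $C$ when $B$ is large. Each object occurs at most once in $I$.

\emph{(i)} By Lemma~\ref{STAT}, $C+1$ consecutive terms of $X$ are distributed as $\mathcal S$ conditioned on $|\mathcal S|=C+1$, listed in uniformly random order. By Lemma~\ref{LLT}, the conditioning multiplies probabilities by $O(\sqrt C)$. Before conditioning, $\sum_{r\in\mathcal S}f(\lambda_r)$ is a sum of independent bounded terms, with mean $C\int f\dd\nu_C$ and variance $O(C)$. Bernstein's inequality, followed by Hoeffding's inequality for sampling without replacement, gives (i).

\emph{(ii)} Let $\Lambda_n'$ be the part of $\Lambda_n$ due to objects that are not hot. The sum of $\lambda_r$ over the non-hot $r\notin\mathcal S$ has mean $C\nu_C((0,B])$, variance at most $BC$, and terms at most $B$. Its conditioned version differs from $\Lambda_n'$ by at most $B$. So for large $B$, w.o.p., $|\Lambda_n'-C|\le\eps C/2$ for all $n\in I$. This proves the lower bound.

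If in addition $\Lambda_n>(1+\eps)C$, then $X_n$ is hot with conditional probability $1-\Lambda_n'/\Lambda_n\ge\eps/4$. Take $B$ so large that there are at most $\eps^2C/8$ hot objects. By Azuma's inequality, the conditional probabilities of a hot step sum over $I$ to at most $\eps^2C/4$, w.o.p. Hence at most $\eps C$ steps have $\Lambda_n>(1+\eps)C$.

\emph{(iii)} Shift time so that $I\subset(-C,0]$, and condition on $\F_0$. We construct the future in continuous time. Give each object $r$ independent exponential variables of rate $\lambda_r$ as the durations of its successive absences from cache $\sharp1$. By lack of memory, this produces the sequence $X$. Step $n$ occurs at time $t_n=\sum_{k=1}^ne_k/\Lambda_k$, where the $e_k$ are standard exponential variables, independent of each other and of $X$. By (ii) and a Chernoff bound given $X$, for every $\eta\in(0,1/2)$,
\begin{equation}\label{clock}
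\max_{n\le(2u+2)C}|t_n-n/C|\le\eta\quad\text{w.o.p.}
\end{equation}

For each $i\in I$, build the alternating process of Section~\ref{sec:tools} from the absence durations of $X_i$. These objects are distinct, so the processes are independent given $\F_0$. By Hoeffding's inequality, both estimates in (iii) hold when the indicators are replaced by their counterparts for the alternating processes at the times $j_i/C$.

It remains to compare the indicators. Each stay in cache $\sharp1$ lasts exactly $C$ steps, and at most $u+1$ absences of $X_i$ are involved. On the event \eqref{clock}, the number of steps of such an absence, divided by $C$, is within $2\eta$ of its duration, unless both exceed $u$. The indicators therefore agree unless the alternating process switches within $2(u+1)\eta$ of the time $j_i/C$. If $X_i$ is not hot, this has conditional probability at most $8(u+1)\eta B$. Choose $B$ large and then $\eta$ small. By Hoeffding's inequality, the indicators disagree w.o.p.\ for only an arbitrarily small fraction of $C$ indices.\qed

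\section{Proof of Lemma~\ref{KEY}}\label{app:KEY}

For $B\ge1$, let
\[
Q_B=\frac1C\sum_{r:\lambda_r>B}\lambda_r\le2\int_{(B,\infty)}\lambda\dd\nu_C .
\]
Since $R<\infty$, assumption \textbf{(S)} gives $\lim_{B\to\infty}\limsup_CQ_B=0$. Over any $C$ consecutive steps, the terms $\lambda(i)\one\{\lambda(i)>B\}$ sum to at most $CQ_B$. By \eqref{LJ} with $J=\lceil uC\rceil$ and stationarity,
\begin{align}
\E\big[\lambda(0)\one\{\lambda(0)>B\}(\ell_0\wedge u)\big]
&\le\frac dC\,Q_B+\frac1C\,\E\Big[\xi_0\sum_{-C-J\le i<0}\lambda(i)\one\{\lambda(i)>B\}\Big]\nonumber\\
&\le(u+3)\,Q_B\,s .\label{tail}
\end{align}

\emph{(i)} Conditioning on $\F_{C+j-1}$ gives
\[
\E[a_0K_0(u)]=\sum_{1\le j\le uC}\E\Big[a_0\one\{L_0\ge j\}\frac{\lambda(0)O_{0,j}}{\Lambda_{C+j}}\Big].
\]
Each fraction is at most $1$. By Lemma~\ref{LLN}(ii), replacing $\Lambda_n$ by $\Lambda_n^*=\max(\Lambda_n,C/2)$ therefore costs an exponentially small amount. By \eqref{tail}, the event $\lambda(0)>B$ then contributes $O(Q_Bs)$ to each side of (i). For the remaining part, apply Lemma~\ref{AVG} with the standard weights and
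\[
Z_{i,j}=a_i\lambda(i)\one\{\lambda(i)\le B\}\Big(\frac{C\,O_{i,j}}{\Lambda^*_{i+C+j}}-v_{\lambda(i)}(j/C)\Big).
\]
Its hypothesis on $Z$ follows from Lemma~\ref{LLN}(ii) and (iii). Finally, $v_\lambda$ is $\lambda$-Lipschitz, so uniformly for $\lambda\le B$,
\[
\frac1C\sum_{1\le j\le L_0\wedge uC}\lambda v_\lambda(j/C)=U_\lambda(\ell_0\wedge u)+O\Big(\frac{\ell_0\wedge u}{C}\Big).
\]
Letting $B\to\infty$ proves (i).

\emph{(ii)} By \eqref{tail} and truncation, we may assume that $f$ is bounded. Extend $\phi$ as a constant beyond $u$. Apply Lemma~\ref{AVG} with the standard weights for $j\le\lceil uC\rceil$, and
\[
Z_{i,j}=C\Big(\phi\Big(\frac jC\Big)-\phi\Big(\frac{j-1}C\Big)\Big)\Big(f(\lambda(i))-\int f\dd\nu\Big).
\]
Its hypothesis on $Z$ is Lemma~\ref{LLN}(i).\qed

\section{Proof of Lemma~\ref{ELEM}}\label{app:ELEM}

Let $\ell\le1/3$ and put $z=1-3\ell/2\in[1/2,1]$, so that $\psi(\ell)=z\ell$. The maximum over $x$ of $1-e^{-x}-zx$ is $1-z+z\log z$. Since $\log z\le-2(1-z)/(1+z)$,
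\[
U_\lambda(\ell)-\lambda z\ell\le1-z+z\log z\le\frac{(1-z)^2}{1+z}\le(1-z)\ell .
\]
This rearranges to $U_\lambda(\ell)-\ell\le(\lambda-1)z\ell$.

Let $\ell>1/3$, so that $\psi(\ell)=1/6$. Since $U_\lambda(y+1)\le U_\lambda(y)+1$,
\[
U_\lambda(\ell)-\ell\le\max_{0\le y\le1}\big(1-e^{-\lambda y}-y\big)=1-\frac{1+\log\lambda}{\lambda}.
\]
This is at most $(\lambda-1)/6$ provided that $F(\lambda)=\log\lambda-(\lambda-1)(1-\lambda/6)$ is nonnegative. We have $F'(\lambda)=(2\lambda-3)(\lambda-2)/(6\lambda)$, so the minimum of $F$ on $[1,\infty)$ is attained at $1$ or at $2$. Finally, $F(1)=0$ and $F(2)=\log2-2/3>0$.\qed

\end{document}
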